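# Domination ratio close to one in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Gutin and Krivelevich showed that, for each fixed $r$, the weighted Max-$r$-Constraint Satisfaction Problem has a deterministic linear time algorithm with domination ratio $2^{-O(r)}$. We show that a polylogarithmic increase in the running time brings the ratio close to 1. For each fixed $r$, given $m$ constraints with arbitrary positive weights and $0<\epsilon\le 1/2$, our deterministic algorithm finds an assignment that is beaten by at most a fraction $\epsilon$ of all assignments. It uses $m(\log m/\epsilon)^{C}$ arithmetic and other elementary operations, where $C$ depends only on $r$. This covers MaxCut and Max-$r$-Sat, and a similar result holds for the minimum partition problem. The main tool is a deterministic, nearly linear time procedure that identifies the variables of a polynomial of fixed degree with one another, up to sign, until only $(\log m/\epsilon)^{O(1)}$ remain, while approximately preserving the distribution of its values.

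**Keywords:** Domination analysis; Constraint satisfaction; Derandomization; Polynomial threshold functions

## 1 Introduction

An algorithm for an optimization problem has *domination ratio* at least $1-\epsilon$ if, on every instance, at most a fraction $\epsilon$ of the feasible solutions are strictly better than its output. An instance of Max-$r$-CSP consists of $m$ Boolean functions with positive weights, each depending on at most $r$ of $n$ variables. The goal is to maximize the total weight of the satisfied functions. We assume that every variable is used, so $n\le rm$.

Alon, Gutin and Krivelevich [1] gave a deterministic linear time algorithm for Max-$r$-CSP with domination ratio $2^{-6r-4/3}$, and one for MaxCut with ratio $1/40$. For the minimum partition problem they obtained ratio $1-O(1/\sqrt{\log n})$ in polynomial time. Their algorithm for Max-$r$-CSP returns an assignment that is at least as good as the average. Its guarantee can be raised to $e^{-2r}/4$ by [20, Section 9.5], but reaching the average cannot by itself ensure a ratio close to 1. For related work on the traveling salesman problem see [15].

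Larger ratios follow from later work on polynomial threshold functions, since the assignments that beat a given one are described by a polynomial inequality of degree $r$. The pseudorandom generators of Diakonikolas, Kane and Nelson [8], for $r=2$, and of Meka and Zuckerman [18], for all $r$, give ratio $1-\epsilon$. The latter requires examining $n^{\epsilon^{-O(r)}}$ assignments.

The closest results to ours concern deterministic approximate counting. For linear inequalities there is a fully polynomial scheme [11]. Following work on the quadratic case [6], De and Servedio [7] estimated the fraction of solutions of an inequality of degree $r$, within $\epsilon$, in time $O_{r,\epsilon}(1)\cdot\mathrm{poly}(n^r)$. Servedio and Tan [22] improved the dependence on $\epsilon$. These algorithms do not come with nearly linear time bounds, even for constant $\epsilon$. In contrast, taking the best of $O(1/\epsilon)$ random assignments costs only $O(m/\epsilon)$ operations.

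Our aim is to match the dependence of random sampling on $m$ deterministically, up to logarithmic factors. For fixed $r$ and $0<\epsilon\le1/2$ we obtain the following.

- A deterministic algorithm for weighted Max-$r$-CSP with domination ratio at least $1-\epsilon$ and running time $m(\log m/\epsilon)^{C(r)}$ (Theorem 7.1). In particular, ratio $1-o(1)$ is attained in time $m(\log m)^{O(1)}$, and for every $\delta>0$, ratio $1-m^{-c(r,\delta)}$ with $c(r,\delta)>0$ is attained in time $O(m^{1+\delta})$.
- A deterministic algorithm for the minimum partition problem with domination ratio at least $1-\epsilon$ and running time $n(\log n/\epsilon)^{O(1)}$ (Theorem 7.2).
- A deterministic algorithm that approximates, within $\epsilon$, the joint distribution function of a fixed number of polynomials of fixed degree with $m$ monomials on the discrete cube, in time $m(\log m/\epsilon)^{O(1)}$ (Theorem 2.1).

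Arithmetic operations and comparisons on the weights are counted at unit cost. For integer weights of $b$ bits, all numbers that arise have $(b\log m/\epsilon)^{O(1)}$ bits, so the bit complexity is $m(b\log m/\epsilon)^{O(1)}$. The exponent $C(r)$ grows quickly with $r$, and we have not tried to optimize it. Our algorithm is slower than that of [1] by a polylogarithmic factor even for constant $\epsilon$, and we do not claim a parallel version.

The proof has three steps. We first set aside a few heavy variables, in the spirit of the regularity lemmas of [10, 13, 18]. We then merge the other variables in small groups. Merging with *random* signs is familiar from sketching [5], and the error analysis is Lindeberg's replacement method, as used in [18, 19]. The main point is that good signs for a group can be found deterministically by reading only the monomials that meet it, using the same algorithm recursively in lower degree. Finally, we treat the small remaining instance by the halving method from the theory of $\epsilon$-approximations [16].

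Section 2 fixes notation and states the result on polynomials. Sections 3, 4 and 5 carry out the three steps, and Section 6 combines them. The applications are in Section 7. Section 8 discusses the limits of the results and some open problems.

## 2 Low degree polynomials

From now on $d$ and $s$ are fixed. Implied constants, including those in exponents, depend only on them. Logarithms are to base 2, $m\ge2$, and accuracy parameters lie in $(0,1/2]$.

We consider polynomials $P:\{-1,1\}^n\to R^D$ of degree at most $d$, written as
$$P(x)=\sum_{|T|\le d}c_Tx_T,\qquad x_T=\prod_{i\in T}x_i .$$
The *size* of $P$ is the number of nonzero vectors $c_T$, and $P$ is given by a list of these. Variables that do not occur in an input polynomial are disregarded, so $n\le dm$ if the size is at most $m$. Unless stated otherwise, $x$ is uniformly distributed.

For a vector, matrix or array, $|\cdot|$ is the square root of the sum of the squares of the entries. Put $\|P\|^2=E|P(x)|^2=\sum_T|c_T|^2$ and $\partial_iP=\sum_{T\ni i}c_Tx_{T\setminus\{i\}}$. Then $\sum_i\|\partial_iP\|^2\le d\|P\|^2$. Inequalities between vectors are coordinatewise, and lists may contain repetitions.

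**Theorem 2.1** *Fix $d$ and $s$. Given $\epsilon$ and a polynomial $P:\{-1,1\}^n\to R^s$ of degree at most $d$ and size at most $m$, one can construct deterministically, in time $m(\log m/\epsilon)^{O(1)}$, a list $A$ of $(\log m/\epsilon)^{O(1)}$ points of $\{-1,1\}^n$ such that for every $t\in R^s$,*
$$\big|Prob_x(P(x)\ge t)-Prob_{a\in A}(P(a)\ge t)\big|\le\epsilon. \tag{1}$$

A *contraction* to $N$ variables is a map $\pi:\{-1,1\}^N\to\{-1,1\}^n$ in which each output coordinate is an input coordinate or its negative. The degree and size of $P\circ\pi$ are at most those of $P$.

We use three known facts.

**(F1)** (Bonami's inequality; see [20, Chapter 9].) If $P$ has degree at most $d$ and $k\ge2$, then $(E|P|^k)^{1/k}\le(k-1)^{d/2}\|P\|$. The vector case follows from the scalar one by Minkowski's inequality. By the Paley–Zygmund inequality, every real polynomial $q$ of degree at most $d$ therefore satisfies $Prob(|q|\ge\|q\|/2)\ge9^{-d}/2$.

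**(F2)** (Harsha, Klivans and Meka [13].) Let $f$ be the indicator of an inequality $q\ge0$ on $\{-1,1\}^h$, where $q$ has degree at most $k$. Let $z^{\oplus i}$ be $z$ with coordinate $i$ reversed. Then
$$\sum_{i=1}^hProb\big(f(z)\ne f(z^{\oplus i})\big)\le2^{O(k)}h^{1-1/(4k+6)}.$$
The recent bound $8k\sqrt h$ of [21] would change only our exponents.

**(F3)** (See [2].) For fixed $k$, one can construct in time $g^{O(1)}$ a list of vectors in $\{-1,1\}^g$ whose coordinates are uniform and $k$-wise independent.

## 3 The heavy variables

The weights may have very different magnitudes, so an error that is small compared with $\|P\|$ can still affect (1). In this section we find a small set of variables such that, once they are fixed, the remaining fluctuation is rarely much larger than the distance to any given threshold.

The first lemma derives anticoncentration from a sensitivity bound, following Meka, Nguyen and Vu [17]; see also [12]. The passage from single variables to blocks is as in [9].

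**Lemma 3.1** *Let $q=\sum q_Tx_T$ be a real polynomial of degree at most $d$, where $d\ge1$. Let $\gamma>0$, and let $B_1,\dots,B_h$ be disjoint sets of variables with*
$$\sum_{T\subseteq B_k,\ |T|=d}q_T^2\ge\gamma^2\qquad(1\le k\le h).$$
*Then $Prob(|q-t|\le\gamma/4)=O(h^{-1/(8d+6)})$ for every real $t$.*

**Proof:** Let $f$ be the indicator of $(q-t)^2\le\gamma^2/16$, and let $x^{(k)}$ be obtained from $x$ by resampling the coordinates in $B_k$. Fixing the variables outside $B_k$ does not change the coefficients of degree $d$ inside it. The restriction of $q-t$ thus has norm at least $\gamma$, and (F1) gives
$$Prob\big(f(x)\ne f(x^{(k)})\big)\ge\tfrac12\,9^{-d}\,Prob(f=1). \tag{2}$$

Take independent uniform $x,x'$. For $z\in\{-1,1\}^h$, form the point that agrees with $x'$ on the blocks $B_k$ with $z_k=-1$, and with $x$ elsewhere. Its coordinates are affine functions of $z$, so the value of $f$ there is given by an inequality of degree at most $2d$ in $z$. For uniform $z$, the points corresponding to $z$ and $z^{\oplus k}$ are distributed as $(x,x^{(k)})$. Applying (F2) and averaging over $x,x'$, we see that the left sides of (2) sum to $O(h^{1-1/(8d+6)})$. □

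We next deal with the monomials of top degree, simultaneously for all linear combinations of the coordinates of $P$. Progress is measured by a determinant, as in the construction of barycentric spanners in [3].

**Lemma 3.2** *Let $P:\{-1,1\}^n\to R^D$ have degree at most $d$, where $d\ge1$, and size at most $m$. In time $m(D\log m/\epsilon)^{O(1)}$ one can find a set $H$ of $(D\log m/\epsilon)^{O(1)}$ variables and a number $1\le\Lambda\le\epsilon^{-O(1)}$ with the following property. Let $q=\langle\lambda,P\rangle$ with $\lambda\in R^D$, and let $\sigma^2$ be the sum of the squares of the coefficients of the monomials of $q$ of degree $d$ that avoid $H$. Then for every real $t$,*
$$Prob(\sigma>\Lambda|q-t|)\le\epsilon .$$

**Proof:** Choose $h=\epsilon^{-O(1)}$ so that the bound in Lemma 3.1 is at most $\epsilon$, and put $\tau=1/(16dh^{2d+1})$. For a family $F$ of $d$-sets let $\Gamma(F)=\sum_{T\in F}c_Tc_T^{\top}$. Let $\Gamma_H$ be this matrix for the family of $d$-sets that avoid $H$. Thus $\sigma^2=\lambda^\top\Gamma_H\lambda$. Below, inverses and determinants are taken on the span of the vectors $c_T$ under consideration. If this span is zero, there is nothing to do.

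For any $H$, we can find a family $F$ of $O(D\log m)$ sets avoiding $H$ such that
$$\Gamma(F)\succeq\Gamma_H/(2m). \tag{3}$$
To do so, start with $F=\emptyset$ and maintain $M=\Gamma_H/(2m)+\Gamma(F)$. While some $d$-set $T\notin F$ avoiding $H$ has $c_T^\top M^{-1}c_T>1$, add it to $F$. Each addition at least doubles $\det M$. Since $\Gamma_H/(2m)\preceq M\preceq2\Gamma_H$, there are at most $D\log(4m)$ additions. At the end $c_Tc_T^\top\preceq M$ for all $d$-sets $T$ avoiding $H$. Summing gives $\Gamma_H\preceq mM=\Gamma_H/2+m\Gamma(F)$, which is (3).

The algorithm starts with $H=\emptyset$ and has two phases. In the first phase, for $k=1,\dots,h$, it finds a family $F_k$ as in (3) and adds the union $B_k$ of its members to $H$. The sets $B_k$ are disjoint. Let $\Gamma^*$ be the value of $\Gamma_H/m$ at the end of this phase. As $\Gamma_H$ only decreases, $\Gamma(F_k)\succeq\Gamma^*/2$ for all $k$.

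In the second phase it maintains $M=\Gamma_H+\Gamma^*$. For $v\notin H$, let $\Gamma_{H,v}$ be the part of $\Gamma_H$ contributed by the sets containing $v$. While some $v$ has $\mathrm{tr}(M^{-1}\Gamma_{H,v})>\tau$, it adds $v$ to $H$. This multiplies $\det M$ by
$$\det(I-M^{-1}\Gamma_{H,v})\le e^{-\tau}.$$
Since $\Gamma^*\preceq M\preceq(m+1)\Gamma^*$, there are at most $D\ln(m+1)/\tau$ additions. At the end $\Gamma_{H,v}\preceq\tau M$ for all $v\notin H$.

Each addition in either phase needs one pass over the monomials and linear algebra in dimension $D$. This gives the bounds on $|H|$ and on the time.

Now fix $\lambda$, assume $\sigma>0$, and give each $d$-set $T$ the weight $w_T=\langle\lambda,c_T\rangle^2$. We claim that there are $h$ disjoint sets of variables, each containing weight at least $\sigma^2/(2h^d)$. If $\sigma^2\le\lambda^\top\Gamma^*\lambda$, the sets $B_k$ have this property.

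Otherwise, among the sets avoiding $H$, those containing any given variable have total weight at most $2\tau\sigma^2$. Color the variables outside $H$ independently and uniformly with $h$ colors. The weight inside a color class has mean $\sigma^2/h^d$, and its variance is at most
$$\sum_{T\cap T'\ne\emptyset}w_Tw_{T'}\le2d\tau\sigma^4,$$
where $T,T'$ avoid $H$. By Chebyshev's inequality this weight is below half its mean with probability at most $8d\tau h^{2d}=1/(2h)$. Some coloring therefore proves the claim.

The result follows from Lemma 3.1, with $\Lambda=6h^d$. □

Let $\mathrm{sd}_H(q)$ denote the conditional standard deviation of $q$ given the variables in $H$. This is a random variable. It is subadditive in $q$, and $E(\mathrm{sd}_H(q)^2)\le\|q\|^2$.

**Proposition 3.3** *Let $P:\{-1,1\}^n\to R^D$ have degree at most $d$ and size at most $m$. In time $m(D\log m/\epsilon)^{O(1)}$ one can find a set $H$ of $(D\log m/\epsilon)^{O(1)}$ variables and a number $1\le\Lambda\le\epsilon^{-O(1)}$ such that for every $q=\langle\lambda,P\rangle$ and every real $t$,*
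$$Prob\big(\mathrm{sd}_H(q)>\Lambda|q-t|\big)\le\epsilon .$$

**Proof:** We use induction on $d$. For $d=0$ take $H=\emptyset$ and $\Lambda=1$.

For $d\ge1$, apply Lemma 3.2 with accuracy $\epsilon/3$ to get $H_1$ and $\Lambda_1$. Write $P=U+V$, where $U$ consists of the monomials of degree $d$ that avoid $H_1$. Then
$$V=\sum_{S\subseteq H_1,\ |S|\le d}x_SV_S,$$
where each $V_S$ has degree at most $d-1$ and involves only variables outside $H_1$. Concatenating the $V_S$ gives a polynomial of size at most $m$ and dimension at most $D(|H_1|+1)^d$. Apply the induction hypothesis to it with accuracy $\epsilon/3$, obtaining $H_2$ and $\Lambda_2$. Put $H=H_1\cup H_2$.

Fix $\lambda$ and $t$. Let $u=\langle\lambda,U\rangle$, $v=\langle\lambda,V\rangle$, $\sigma=\|u\|$ and $L=\sqrt{6/\epsilon}$. Each of the following statements fails with probability at most $\epsilon/3$:
$$\sigma\le\Lambda_1|q-t|,\qquad \mathrm{sd}_H(v)\le\Lambda_2|v-t|,\qquad \max\{|u|,\mathrm{sd}_H(u)\}\le L\sigma .$$
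The first is Lemma 3.2. The second holds because, for every assignment to $H_1$, $v$ is a linear combination of the coordinates of the $V_S$. The third is Markov's inequality for $u^2+\mathrm{sd}_H(u)^2$. When all three hold,
$$\mathrm{sd}_H(q)\le\Lambda_2(|q-t|+L\sigma)+L\sigma\le3L\Lambda_1\Lambda_2|q-t| .$$
So we can take $\Lambda=\lceil3L\Lambda_1\Lambda_2\rceil$. □

## 4 Merging the light variables

Call a $C^3$ function $\psi:R^D\to R$ *admissible* if $|\nabla^j\psi(v)|\le(1+|v|)^4$ for $j=1,2,3$ and all $v$. The function $|v|^2/(2\sqrt D)$ is admissible, and so is every monomial of degree 4 divided by 24.

**Proposition 4.1** *Let $P:\{-1,1\}^n\to R^D$ have degree at most $d$, size at most $m$, and $\|P\|\le1$. Given $\delta$, one can find in time $m(D\log m/\delta)^{O(1)}$ a contraction $\pi$ to $(D\log m/\delta)^{O(1)}$ variables such that for every admissible $\psi$,*
$$|E\psi(P)-E\psi(P\circ\pi)|\le\delta .$$

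The algorithm repeats a step that removes $g$ variables, where $g\ge3$ will be chosen later. We describe and analyze this step first.

Suppose the current polynomial $P$ has $n\ge8g$ variables, some of which may no longer occur in it, and that $\|P\|^2\le2$. Let $m_i$ be the number of its monomials that contain $x_i$. Define the *score* of $i$ by
$$\kappa_i=\|\partial_iP\|^2+m_i/m .$$
The scores sum to at most $3d$. Hence at least $n/2$ variables are *light*, meaning that $\kappa_i\le6d/n$.

Choose $g$ disjoint pairs $(i_k,j_k)$ of light variables with
$$\|\partial_{i_k}\partial_{j_k}P\|^2\le48d^2/n^2 . \tag{4}$$
This can be done greedily. For a light $i$ we have $\sum_j\|\partial_i\partial_jP\|^2\le6d^2/n$, so at most $n/8$ partners $j$ violate (4), and at most $2g\le n/4$ variables have already been used.

Let $G$ be the set of the $2g$ chosen variables, and let $y$ denote the others. Write $P=Q(y)+R$, where $R$ consists of the monomials that meet $G$. Then
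$$\|R\|^2\le12dg/n,\qquad \mathrm{size}(R)\le12dgm/n. \tag{5}$$

For $\xi\in\{-1,1\}^g$ and a function $F$ on the cube, let $F^\xi$ be obtained by substituting $x_{j_k}=\xi_kx_{i_k}$ for all $k$. Define
$$\Delta_\xi F(y)=E(F^\xi\mid y)-E(F\mid y),\qquad \mathcal E(\xi)=\|\Delta_\xi R\|^2+\|\Delta_\xi(RR^\top)\|^2 .$$

**Lemma 4.2** *(i) The function $\mathcal E$ is a polynomial of degree at most $2d$ in $\xi$, and its average is $O(g/n^2)$.*

*(ii) There is a constant $C_0$ such that if $n\ge g^{C_0}$, then for every $\xi$ and every admissible $\psi$,*
$$|E\psi(P^\xi)-E\psi(P)|\le O\big(\sqrt{\mathcal E(\xi)}\big)+g^{O(1)}n^{-3/2}.$$

**Proof:** The substitution replaces the uniform distribution on the variables in $G$ by the distribution with density $\prod_k(1+\xi_kx_{i_k}x_{j_k})$. Therefore
$$\Delta_\xi F=\sum_{\emptyset\ne K\subseteq[g]}\xi_KF_K,\qquad F_K=E\Big(F\prod_{k\in K}x_{i_k}x_{j_k}\ \Big|\ y\Big).$$
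If $F$ has degree at most $2d$, only sets with $|K|\le d$ contribute. This proves the assertion about the degree of $\mathcal E$. Moreover, by Parseval's identity,
$$E_\xi\|\Delta_\xi F\|^2=\sum_{K\ne\emptyset}\|F_K\|^2\le\sum_{k=1}^g\|\partial_{i_k}\partial_{j_k}F\|^2. \tag{6}$$
For $F=R$, the right side is $O(g/n^2)$ by (4).

For $F=RR^\top$, fix a chosen pair $(i,j)$ and write $R=a+x_ib+x_jc+x_ix_je$, where $a,b,c,e$ do not involve $x_i$ or $x_j$. Then
$$\partial_i\partial_j(RR^\top)=ae^\top+ea^\top+bc^\top+cb^\top .$$
Here $\|a\|=O(1)$, both $\|b\|$ and $\|c\|$ are $O(n^{-1/2})$, and $\|e\|=O(1/n)$. By Cauchy–Schwarz and (F1), the displayed polynomial has norm $O(1/n)$. Together with (6) this proves (i).

For (ii), note that at most $(2g+1)^d$ monomials of $R$ have the same part outside $G$. Thus
$$\|R^\xi\|^2\le(2g+1)^d\|R\|^2\le g^{O(1)}/n,$$
which is at most 1 for a suitable $C_0$. Taylor's formula gives
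$$\Big|\psi(Q+R)-\psi(Q)-\langle\nabla\psi(Q),R\rangle-\tfrac12\langle\nabla^2\psi(Q),RR^\top\rangle\Big|\le|R|^3(1+|Q|+|R|)^4,$$
and the same holds with $R^\xi$ in place of $R$. By Cauchy–Schwarz and (F1), both remainders have expectation at most $g^{O(1)}n^{-3/2}$.

Since $Q$ depends only on $y$, the expectations of the two Taylor polynomials differ by
$$E\langle\nabla\psi(Q),\Delta_\xi R\rangle+\tfrac12E\langle\nabla^2\psi(Q),\Delta_\xi(RR^\top)\rangle .$$
By (F1), both $\nabla\psi(Q)$ and $\nabla^2\psi(Q)$ have norm $O(1)$. Another application of Cauchy–Schwarz completes the proof. □

Expanding $RR^\top$ in order to compute $\mathcal E(\xi)$ would take too long. Instead we estimate $\mathcal E(\xi)$ recursively.

**Proof of Proposition 4.1:** We use induction on $d$, the case $d=0$ being trivial. We may assume $\delta\le1/(2\sqrt D)$.

*Choosing the signs.* In a step as above, write
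$$R=\sum_{\emptyset\ne S\subseteq G,\ |S|\le d}x_SR_S(y).$$
Each $R_S$ has degree at most $d-1$. Let $P^*$ be their concatenation. Its dimension is $D^*\le D(2g+1)^d$, its size is at most that of $R$, and $\|P^*\|=\|R\|$. We have
$$\Delta_\xi(RR^\top)=\sum_{S,S'}\alpha_{S,S'}(\xi)\,R_SR_{S'}^\top$$
with explicit coefficients $\alpha_{S,S'}(\xi)\in\{-1,0,1\}$. Hence $\|\Delta_\xi(RR^\top)\|^2$ is a signed sum of at most $(D^*)^4$ mixed fourth moments of the coordinates of $P^*$.

Choose a power of two $\rho$ with $12dg/n\le\rho^2<48dg/n$. By (5), the induction hypothesis applies to $P^*/\rho$. Use it with accuracy $\delta^*=1/(g(D^*)^4)$. The contracted polynomial has $(Dg\log m)^{O(1)}$ variables, so we can compute its fourth moments exactly by expansion. This gives each fourth moment of $P^*$ within $24\rho^4\delta^*$. The term $\|\Delta_\xi R\|^2$ is computed exactly from the monomials of $R$. We thus obtain, for any given $\xi$, an estimate of $\mathcal E(\xi)$ with error at most
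$$24(D^*)^4\rho^4\delta^*=O(g/n^2).$$

Among the members of a $2d$-wise independent list from (F3), choose the $\xi$ with the smallest estimate. By Lemma 4.2(i), it satisfies $\mathcal E(\xi)=O(g/n^2)$. Replace $P$ by $P^\xi$. The recursive contraction served only to choose $\xi$ and is now discarded.

*The total error.* We repeat the step as long as $n>N$, where $N\ge\max\{8g,g^{C_0}\}$. Initially $n\le dm$, and each step lowers $n$ by $g$. Summing over the steps,
$$\sum\frac gn=O(\log m),\qquad\sum n^{-3/2}=O(N^{-1/2}). \tag{7}$$
By Lemma 4.2(ii), the accumulated change in $E\psi(P)$ is at most
$$O(\log m/\sqrt g)+g^{O(1)}/\sqrt N .$$
This is at most $\delta$ for a suitable $g=O((\log m/\delta)^2)$ and $N=(g/\delta)^{O(1)}$.

The estimate applies after every initial sequence of steps. Taking $\psi(v)=|v|^2/(2\sqrt D)$ shows that $\|P\|^2\le1+2\sqrt D\,\delta\le2$. So, by induction on the number of steps, the assumption on $\|P\|$ holds whenever a step is performed.

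*The running time.* Using balanced search trees, we store the monomials, the set of monomials containing each variable, and the variables in order of score.

To form a pair, take the unused variable $i$ of lowest score. Compute the nonzero values $\|\partial_i\partial_jP\|^2$ from the monomials containing $i$. Then scan the variables in order of score for an unused partner satisfying (4). At most $2g+dm_i$ variables are rejected, and the partner found is light because a light partner exists.

Forming $P^*$, substituting $\xi$, and updating the scores involve only the monomials of $R$ and their images. By (5) and the induction hypothesis, a step including its recursive call takes time
$$(1+gm/n)(Dg\log m)^{O(1)}.$$
By (7) and $n\le dm$, the total is $m(D\log m/\delta)^{O(1)}$. Finally, $\pi$ is recovered by reading the recorded substitutions in reverse order. □

## 5 Polynomials in few variables

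After the contraction we can afford time polynomial in the number of variables. We expose one variable at a time and keep a list of bounded length by halving, as in [16]. The required probabilities are computed by taking differences that lower the degree, a device that goes back to Weyl and was used for derandomization in [4].

**Proposition 5.1** *Fix $d$ and $s$. Given $\epsilon$ and a polynomial $P=(p_1,\dots,p_s)$ of degree at most $d$ in $n\ge1$ variables, one can construct in time $(n/\epsilon)^{O(1)}$ a list $A$ satisfying (1) for every $t\in R^s$.*

**Proof:** We use induction on $d$, for all $s$ at once. For $d=0$ any one point suffices.

Let $d\ge1$. We construct lists $A_i$ of $K$ points of $\{-1,1\}^i$, starting with $K$ copies of the empty vector. Given $A_{i-1}$, let $A'=A_{i-1}\times\{-1,1\}$, with repeated entries regarded as distinct. We shall choose signs $\chi_a$ for $a\in A_{i-1}$ and put
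$$A_i=\{(a,\chi_a):a\in A_{i-1}\}.$$
For $X\subseteq A'$ let $\chi(X)=\sum_{(a,b)\in X}b\chi_a$. The fractions of $A_i$ and of $A'$ that lie in $X$ differ by $|\chi(X)|/(2K)$.

Let $y$ be an assignment to the last $n-i$ variables. For $c=(c_1,\dots,c_s)\in(A')^s$ put
$$X_c(y)=\{u\in A':\ p_l(u,y)\ge p_l(c_l,y)\text{ for all }l\}.$$
Every nonempty set of the form $\{u\in A':P(u,y)\ge t\}$ equals some $X_c(y)$: take $c_l$ to be a member of the set that minimizes $p_l(\cdot,y)$. Define
$$\Phi(\chi)=\sum_{c\in(A')^s}E_y\big(\chi(X_c(y))^{4s}\big).$$

Each $\chi(X)$ is a linear form in $K$ signs with coefficients in $\{-1,0,1\}$. By (F1), its $4s$-th moment is $O(K^{2s})$. Hence the average of $\Phi$ over a $4s$-wise independent list of sign vectors is $O(K^{3s})$.

Expanding the power writes $\Phi(\chi)$ as a signed sum of the $(2K)^{5s}$ probabilities
$$Prob_y\big(u_1,\dots,u_{4s}\in X_c(y)\big),$$
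which do not depend on $\chi$. Each is the probability that the $4s^2$ polynomials $p_l(u_j,y)-p_l(c_l,y)$ are all nonnegative. These polynomials have degree at most $d-1$ in $y$, because the monomials involving only $y$ cancel.

By induction we can estimate each probability within $K^{-2s}$, in time $(nK)^{O(1)}$. This gives $\Phi(\chi)$ within $O(K^{3s})$. Minimizing the estimate over the list from (F3), we find $\chi$ with $\Phi(\chi)=O(K^{3s})$. By Jensen's inequality,
$$E_y\max_c|\chi(X_c(y))|\le\Phi(\chi)^{1/(4s)}=O(K^{3/4}).$$

Thus, for every $t$, replacing a uniform member of $A'$ by a uniform member of $A_i$ changes the probability of $P\ge t$ by $O(K^{-1/4})$, where the remaining variables are uniform. Summing over $i$, we see that $A=A_n$ satisfies (1) for a suitable $K=O((n/\epsilon)^4)$. □

## 6 Approximating the distribution

We now combine Sections 3 and 4.

**Proposition 6.1** *Let $P=(p_1,\dots,p_s)$ have degree at most $d$ and size at most $m$. In time $m(\log m/\epsilon)^{O(1)}$ one can find a contraction $\pi$ to $(\log m/\epsilon)^{O(1)}$ variables such that for every $t\in R^s$,*
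$$|Prob(P\ge t)-Prob(P\circ\pi\ge t)|\le\epsilon .$$

**Proof:** Apply Proposition 3.3 with accuracy $\epsilon/(2s)$ to get $H$ and $\Lambda$. Let $y$ denote the variables outside $H$, and write $p_l=\sum_{S\subseteq H}x_Sp_{l,S}(y)$. The polynomials $p_{l,S}-Ep_{l,S}$ span a space of dimension $D\le s(|H|+1)^d$. If $D=0$, only variables of $H$ occur and we are done.

Otherwise, use Gram–Schmidt to find an orthogonal basis $q_1,\dots,q_D$ of this space with $1/(4D)\le\|q_j\|^2\le1/D$. The scaling is done by dividing by a coefficient of largest absolute value and then halving $O(\log(mD))$ times. The polynomial $P'=(q_1,\dots,q_D)$ has size at most $m$ and $\|P'\|\le1$. Apply Proposition 4.1 to $P'$, with an accuracy $\delta$ to be chosen below, and let $\pi'$ be the resulting contraction. The contraction $\pi$ keeps the variables of $H$ and acts as $\pi'$ on the others.

Fix $t$ and an assignment $a$ to $H$. For each $l$ we can write
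$$p_l(a,y)=\mu_l+\langle\beta_l,P'(y)\rangle .$$
Let $\theta_l$ be the value of $\mathrm{sd}_H(p_l)$ at $a$. By orthogonality, $|\beta_l|\le2\sqrt D\,\theta_l$.

Let $\varphi:R\to[0,1]$ be a fixed smooth function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. When $\theta_l>0$, put
$$u_l(v)=\Lambda\,(\mu_l+\langle\beta_l,v\rangle-t_l)/\theta_l .$$
Define
$$\psi_a^-(v)=\prod_{l=1}^s\varphi(u_l(v)),\qquad\psi_a^+(v)=\prod_{l=1}^s\varphi(u_l(v)+1).$$
If $\theta_l=0$, the $l$-th factor of both products is instead the constant indicator of $\mu_l\ge t_l$.

For every $y$, the indicator of $P(a,y)\ge t$ lies between $\psi_a^-(P'(y))$ and $\psi_a^+(P'(y))$. These two values are equal unless $\theta_l>\Lambda|p_l(a,y)-t_l|$ for some $l$. By Proposition 3.3, for uniform $a$ and $y$,
$$E\psi_a^+(P'(y))-E\psi_a^-(P'(y))\le\epsilon/2 . \tag{8}$$

The first three derivatives of $\psi_a^\pm$ are bounded by $O((\sqrt D\Lambda)^3)$, uniformly in $a$ and $t$. Choose $\delta$ to be a sufficiently small constant multiple of $\epsilon/(D\Lambda)^3$. By Proposition 4.1, replacing $P'$ by $P'\circ\pi'$ then changes each expectation in (8) by at most $\epsilon/2$. The asserted inequality follows. Since $|H|$, $D$ and $1/\delta$ are all $(\log m/\epsilon)^{O(1)}$, so do the bounds on the time and on the number of variables. □

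**Proof of Theorem 2.1:** Apply Proposition 6.1 with accuracy $\epsilon/2$. Then apply Proposition 5.1 to $P\circ\pi$, also with accuracy $\epsilon/2$. The image under $\pi$ of the resulting list satisfies (1). Writing it out takes $O(m)$ time per point. □

## 7 Constraint satisfaction and partition problems

Consider an instance of Max-$r$-CSP with $m$ constraints, and encode truth values by $\pm1$. Each constraint is a polynomial of degree at most $r$ with at most $2^r$ monomials. The total satisfied weight is therefore a polynomial $p$ of degree at most $r$ and size at most $2^rm$, which can be computed in time $O(m\log m)$.

Construct the list $A$ of Theorem 2.1 for $p$, and return a point $a^*\in A$ maximizing $p$. If $a^*$ is not optimal, let $t$ be the smallest value of $p$ on the cube that exceeds $p(a^*)$. No member of $A$ has value at least $t$, so (1) gives
$$Prob(p(x)>p(a^*))=Prob(p(x)\ge t)\le\epsilon .$$
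This proves our main result.

**Theorem 7.1** *For each fixed $r\ge1$ there are a constant $C=C(r)$ and a deterministic algorithm for weighted Max-$r$-CSP that, given $m\ge2$ constraints and $0<\epsilon\le1/2$, runs in time $O(m(\log m/\epsilon)^C)$ and has domination ratio at least $1-\epsilon$.*

The theorem applies in particular to weighted MaxCut, to Max-$r$-Sat, and to weighted systems of equations over $GF(2)$ with at most $r$ variables in each equation. The two special cases in the introduction are obtained by taking $\epsilon$ to be $1/\log m$ and $m^{-\delta/(2C)}$, respectively, or $1/2$ if that is smaller.

In the minimum partition problem we are given numbers $w_1,\dots,w_n\ge0$ and wish to minimize $|p(x)|$, where $p(x)=\sum_iw_ix_i$. Apply Theorem 2.1 to $(p,-p)$ and return a member of the list minimizing $|p|$. If better solutions exist, they form a set $\{x:p(x)\ge-b,\ -p(x)\ge-b\}$ that misses the list. By (1), this set has measure at most $\epsilon$.

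**Theorem 7.2** *There is a deterministic algorithm for the minimum partition problem that, given $n\ge2$ numbers and $0<\epsilon\le1/2$, runs in time $n(\log n/\epsilon)^{O(1)}$ and has domination ratio at least $1-\epsilon$.*

## 8 Concluding remarks

### 8.1 Limits to further improvement

The linear factor in $m$ is necessary for any ratio above $1/2$. Run a deterministic MaxCut algorithm on a large complete graph with unit weights. Its output leaves $\Omega(m)$ edges uncut. If it has not read the weight of one of these edges, we can make that weight huge without changing the output. Half of all cuts are then better.

A polynomial dependence on $1/\epsilon$ is necessary for $r\ge3$ under the Exponential Time Hypothesis [14]. Taking $\epsilon<2^{-n}$ forces an optimal solution, so a running time of $m^{O(1)}\epsilon^{-o(1)}$ would solve 3-Sat in time $2^{o(n)}$.

It is also essential that our short list depends on the instance. Let $m\le\binom nr$, and fix any list of fewer than $m$ points. Some nonzero combination of $m$ distinct monomials of degree $r$ vanishes on the list. It is nonzero on at least a fraction $2^{-r}$ of the cube. After a possible change of sign, it is positive on at least a fraction $2^{-r-1}$. Up to an additive constant, it is the objective of a weighted system of at most $m$ equations over $GF(2)$. Thus, for $\epsilon<2^{-r-1}$, a sample space chosen in advance needs at least $m$ points, and evaluating them one at a time takes quadratic time.

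### 8.2 Open problems

- Can ratio $1-\epsilon$ be attained deterministically in time $O_{r,\epsilon}(m)$? Our merging procedure may read all the monomials each time the number of variables is halved, so a further idea seems to be needed.
- Is there a deterministic algorithm with running time $m(\log m)^{O(1)}+\epsilon^{-O(1)}$ for each fixed $r$?
- The algorithm of [1] has an NC version. Is there a parallel version of Theorem 7.1 with nearly linear total work?

## References

[1] N. Alon, G. Gutin and M. Krivelevich, Algorithms with large domination ratio, J. Algorithms 50 (2004), 118–131.

[2] N. Alon and J. H. Spencer, *The Probabilistic Method*, 2nd edition, Wiley, New York, 2000.

[3] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008), 97–114.

[4] A. Bogdanov and E. Viola, Pseudorandom bits for polynomials, SIAM J. Comput. 39 (2010), 2464–2486.

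[5] M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci. 312 (2004), 3–15.

[6] A. De, I. Diakonikolas and R. A. Servedio, Deterministic approximate counting for degree-2 polynomial threshold functions, arXiv:1311.7105.

[7] A. De and R. A. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions, STOC 2014; arXiv:1311.7178.

[8] I. Diakonikolas, D. M. Kane and J. Nelson, Bounded independence fools degree-2 threshold functions, FOCS 2010.

[9] I. Diakonikolas, P. Raghavendra, R. A. Servedio and L.-Y. Tan, Average sensitivity and noise sensitivity of polynomial threshold functions, SIAM J. Comput. 43 (2014), 231–253.

[10] I. Diakonikolas, R. A. Servedio, L.-Y. Tan and A. Wan, A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions, arXiv:0909.4727.

[11] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda, An FPTAS for #Knapsack and related counting problems, FOCS 2011.

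[12] A. Grebennikov, Optimal bound for the polynomial Littlewood–Offord problem, arXiv:2610.08708.

[13] P. Harsha, A. Klivans and R. Meka, Bounding the sensitivity of polynomial threshold functions, Theory of Computing 10 (2014), 1–26.

[14] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001), 367–375.

[15] D. Kühn, D. Osthus and V. Patel, A domination algorithm for $\{0,1\}$-instances of the travelling salesman problem, arXiv:1401.4931.

[16] J. Matoušek, Approximations and optimal geometric divide-and-conquer, J. Comput. System Sci. 50 (1995), 203–208.

[17] R. Meka, O. Nguyen and V. Vu, Anti-concentration for polynomials of independent random variables, Theory of Computing 12 (2016), no. 11, 1–17.

[18] R. Meka and D. Zuckerman, Pseudorandom generators for polynomial threshold functions, SIAM J. Comput. 42 (2013), 1275–1301.

[19] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010), 295–341.

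[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[21] OpenAI, Average sensitivity of polynomial threshold functions, preprint, 2026, github.com/openai/math.

[22] R. A. Servedio and L.-Y. Tan, Deterministic approximate counting of polynomial threshold functions via a derandomized regularity lemma, APPROX/RANDOM 2021, 37:1–37:18.
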